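# Non-interactive Locally Private PCA: Minimax Bounds for General Spectra and Sparse Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-dimensional Principal Component Analysis (PCA) in $\mathbb R^p$ under non-interactive $\epsilon$-local differential privacy, with $\epsilon\le1$ and the squared subspace distance as the loss.

In the low dimensional case, we determine the minimax risk up to constants, as a function of the whole covariance spectrum, for all $n$ and $k$. This requires that the eigenvalues after the ninth carry a constant fraction of the trace. The result covers Gaussian data, and sub-Gaussian data in the unit ball whose trace is of constant order and at most $1/4$.

In the $s$-row sparse case, take data in the unit ball, $s\ge3k$, and eigengap at least $\Delta$, where $\Delta\le1/(160k)$. We show that the risk is of order $\min\{k,\ s(k+\log(ep/s))/(n\epsilon^2\Delta^2)\}$ when $\Delta\le1/p$, and within a logarithmic factor of this otherwise. The low dimensional estimator runs in polynomial time. The sparse one uses exhaustive search.

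## 1 Introduction

PCA is often applied to records that their owners will not hand over. In the local model of differential privacy (LDP), each owner randomizes her record before releasing it. In the non-interactive version she sends one message and sees no one else's.

[Wang and Xu, 2019] began the minimax study of PCA in this model. Let $\lambda_1\ge\dots\ge\lambda_p$ be the covariance eigenvalues, and put $\sigma^2=\lambda_1\lambda_{k+1}/(\lambda_k-\lambda_{k+1})^2$. Their main theorem is a lower bound of order $\sigma^2kp/(n\epsilon^2)$ for $p/4\le k\le3p/4$. For $s$-row sparse subspaces they give the lower bound $\sigma^2s(k+\log p)/(n\epsilon^2)$. They leave open the correct dependence on the eigenvalues, and a further gap of $s/k$ in the sparse case. This paper takes up both problems through the following question.

*How does the risk of non-interactive locally private PCA depend on the spectrum and on sparsity?*

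Our contributions, all for pure privacy with $\epsilon\le1$, are as follows.

1. Let $\lambda_p>0$ and $\lambda_k>\lambda_{k+1}$. Put $T=\sum_j\lambda_j$, $\rho=\sum_{j\ge10}\lambda_j/T$, and
$$\Psi_\lambda(\tau)=\min_{0\le a\le k\le b\le p}\Big\{b-a+\sum_{i\le a}\sum_{j>b}\frac{\tau^2}{(\lambda_i-\lambda_j)^2}\Big\}.\tag{1}$$
For Gaussian data, the minimax risk lies between $c\rho^5\Psi_\lambda(T/(\epsilon\sqrt n))$ and $C\Psi_\lambda(T/(\epsilon\sqrt n))$. The same holds for sub-Gaussian data in the unit ball when $T\le1/4$ is of constant order. So when $\rho$ is bounded below, the factor $\lambda_1\lambda_{k+1}$ must be replaced by the squared trace, and each pair of eigenvalues contributes its own gap. The main new step bounds the Fisher information of an arbitrary private channel, averaged over rotations of the data.

2. For the sparse case, let the data lie in the unit ball, with $s\ge3k$ and eigengap at least $\Delta$, where $\Delta\le1/(160k)$. If $\Delta\le1/p$, the minimax risk is of order
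$$\min\Big\{k,\frac{s(k+\log(ep/s))}{n\epsilon^2\Delta^2}\Big\}.$$
For larger $\Delta$ our bounds differ by a factor $O(\log(ep/s))$. This removes the gap $s/k$, although not with a polynomial time estimator. For well-conditioned covariances it raises the earlier lower bound by a factor of order $p^2$, apart from the form of the logarithm.

## 2 Related Work

We compare mainly with results in the local model.

For the low dimensional case, the journal version [Wang and Xu, 2020] states the rate $kp/(n\epsilon^2)$ with the eigenvalue terms omitted. [Li et al., 2024] study federated $(\epsilon,\delta)$-private PCA in the Gaussian spiked model. With one record per client, their lower bound has order $\sigma^2k^2p^2/(n\epsilon^2)$ up to logarithms, and they leave an upper bound for general signal strength open. Our bounds need no spiked structure. [Chang et al., 2026] treat inference for streaming locally private PCA, which is interactive.

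For the sparse case, [Ge et al., 2018] give an interactive distributed algorithm, and [Kumar et al., 2026] study the central model. A polynomial dependence on the ambient dimension is known for locally private sparse means [Duchi et al., 2018; Acharya et al., 2022]. Our sparse estimator is that of [Vu and Lei, 2013], applied to a privatized covariance.

Several tools come from earlier work.

- Integration by parts against the Haar prior is due to [Wahl, 2021], who used it for non-private equivariant models. Formula (1) is the min-cut form of his doubly substochastic functional. A private channel destroys equivariance, which is why we need the averaged bound of Lemma 2.
- Fisher information and $\chi^2$ contraction under LDP were developed in [Duchi et al., 2018; Barnes et al., 2020; Acharya et al., 2020].
- Our randomizer is a Gaussian form of the hemisphere mechanism [Duchi et al., 2018; Asi et al., 2022].
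- Perturbed covariances were analyzed under eigengap conditions in [Dwork et al., 2014; Mangoubi and Vishnoi, 2022]. We derive the estimate that we need by the standard resolvent and subordination method [Biane, 1997; Pastur and Shcherbina, 2011].

## 3 Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is the Euclidean or operator norm. Throughout, $0<\epsilon\le1$.

### 3.1 Local Differential Privacy and Private Minimax Risk

**Definition 1.** A non-interactive $\epsilon$-LDP protocol consists of channels $Q_1,\dots,Q_n$ into standard Borel spaces such that $Q_l(S\mid x)\le e^\epsilon Q_l(S\mid x')$ for all $S,x,x'$. User $l$ independently releases $Z_l\sim Q_l(\cdot\mid X_l)$.

The channels may depend on public randomness. Our lower bounds are Bayes bounds under fixed priors, so we may condition on it.

Taking $\nu=Q(\cdot\mid0)$, every such channel has the form
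$$Q(dz\mid x)=(1+f_z(x))\,\nu(dz),\qquad |f_z|\le2\epsilon,\qquad 1+f_z\ge1/e.\tag{2}$$

### 3.2 Locally Private $k$-dimensional PCA

Let $X_1,\dots,X_n$ be i.i.d. with mean zero and covariance $\Sigma$, where $\lambda_k>\lambda_{k+1}$. Let $P$ be the projector onto the top $k$ eigenvectors. An estimator is a rank $k$ projector $\hat P(Z_1,\dots,Z_n)$, and its loss is
$$\|\sin\Theta\|_F^2=\tfrac12\|\hat P-P\|_F^2.$$
For a class $\mathcal P$ of distributions, $\mathcal M_n(\mathcal P,\epsilon)$ is the infimum, over protocols and estimators, of the largest expected loss on $\mathcal P$.

We call $X$ sub-Gaussian if $\mathbb E\exp\big(\langle X,v\rangle^2/(16\,v^\top\Sigma v)\big)\le2$ whenever $v^\top\Sigma v>0$. Any larger constant could replace 16.

## 4 Low Dimensional Case

### 4.1 Class of Distributions

Fix $\lambda_1\ge\dots\ge\lambda_p>0$ with $\lambda_k>\lambda_{k+1}$, and put $\Lambda=\operatorname{diag}(\lambda)$. We use two classes.

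- $\mathcal G(\lambda)$ consists of the laws $N(0,U\Lambda U^\top)$ with $U$ orthogonal.
- $\mathcal P(\lambda)$ consists of the centered sub-Gaussian laws on the unit ball whose covariance has spectrum $\lambda$.

The second class is that of Wang and Xu with the spectrum fixed and the norm bound holding almost surely.

The function $\Psi_\lambda$ is nondecreasing, and $\Psi_\lambda(h\tau)\le h^2\Psi_\lambda(\tau)$ for $h\ge1$. It equals $\sum_{i\le k<j}\tau^2/(\lambda_i-\lambda_j)^2$ whenever that sum is at most 1.

### 4.2 Main Results

**Theorem 1.** For every such spectrum and every $n$, with $T=\sum_j\lambda_j$ and $\rho=\sum_{j\ge10}\lambda_j/T$,
$$\mathcal M_n(\mathcal G(\lambda),\epsilon)\ge c\rho^5\,\Psi_\lambda\Big(\frac{T}{\epsilon\sqrt n}\Big).$$
If $T\le1/4$, the same bound holds for $\mathcal M_n(\mathcal P(\lambda),\epsilon)$.

**Remark 1.** Suppose that $\lambda_1=\lambda_k$ and $\lambda_{k+1}=\lambda_p$. The bound is then
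$$c\rho^5\min\Big\{k,\ p-k,\ \frac{T^2k(p-k)}{(\lambda_k-\lambda_{k+1})^2n\epsilon^2}\Big\}.$$
Here $T^2\ge4k(p-k)\lambda_1\lambda_{k+1}$. For $p/4\le k\le3p/4$ and $p\ge80$ we have $\rho\ge1/2$. In that range the third term exceeds the bound of Wang and Xu by a factor of order at least $p^2$.

The upper bound comes from the following procedure, which does not use the spectrum.

> **Algorithm 1** (Private covariance and PCA)
>
> **Input:** records $X_1,\dots,X_n$ in the unit ball, and $\epsilon$.
>
> 1. User $l$ draws a symmetric matrix $N_l$ that is standard Gaussian for the Frobenius inner product.
> 2. With probability $\epsilon\|X_l\|^2/3$ she sends $Z_l=N_l+(|g_l|-g_l)M_l$, where $M_l=X_lX_l^\top/\|X_l\|^2$ and $g_l=\langle N_l,M_l\rangle$. Otherwise she sends $Z_l=N_l$.
> 3. The server forms $\tilde S=\frac{3\sqrt{\pi/2}}{n\epsilon}\sum_lZ_l$.
> 4. The server outputs the projector onto the top $k$ eigenvectors of $\tilde S$.

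**Theorem 2.** Algorithm 1 is non-interactive and $\epsilon$-LDP.

(a) For every centered law on the unit ball with spectrum $\lambda$, its risk is at most $C\Psi_\lambda(1/(\epsilon\sqrt n))$.

(b) For every law in $\mathcal G(\lambda)$, its risk on the inputs $X_l/\|X_l\|$ is at most $C\Psi_\lambda(T/(\epsilon\sqrt n))$.

When $\rho$ is bounded below, Theorems 1 and 2 match on $\mathcal G(\lambda)$. They match on $\mathcal P(\lambda)$ if, in addition, $T\le1/4$ is bounded below. They do not match when $\rho\to0$, that is, when nine components carry almost all the variance.

For example, let $\lambda_j\propto j^{-\alpha}$ with $\alpha>1$ fixed and $p\ge\max\{2k,10\}$. The Gaussian minimax risk is of order
$$\frac{k^{2\alpha+1}(p+k\log k)}{n\epsilon^2}$$
whenever this is at most 1, with constants depending on $\alpha$. An upper bound using only the eigengap has $k^{2\alpha+3}p$ in the numerator.

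**Remark 2.** The $(\epsilon,\delta)$ upper bounds printed in [Wang and Xu, 2019] have $\lambda_1^2$ in the numerator, so for $\lambda_1\asymp1/p$ they lie below our lower bounds. However, their noise is calibrated to the unit ball and does not shrink with $\lambda_1$. By first order perturbation, as $n\to\infty$ the noise in their Algorithm 1 contributes an error of order
$$\frac{\log(1.25/\delta)}{n\epsilon^2}\sum_{i\le k<j}(\lambda_i-\lambda_j)^{-2}.$$
We therefore read $\lambda_1^2$ there as 1. We do not use those bounds.

## 5 High Dimensional Sparse Case

**Definition 2.** The class $\mathcal P(s,k,\Delta)$ consists of the centered sub-Gaussian laws on the unit ball of $\mathbb R^p$ such that $\lambda_k-\lambda_{k+1}\ge\Delta$ and $P$ has at most $s$ nonzero rows.

The norm bound forces $\Delta\le1/k$. Put $p_\Delta=\max\{s,\min\{p,1/\Delta\}\}$.

**Theorem 3.** If $3k\le s\le p$ and $0<\Delta\le1/(160k)$, then
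$$\mathcal M_n(\mathcal P(s,k,\Delta),\epsilon)\ge c\min\Big\{k,\frac{s(k+\log(ep_\Delta/s))}{n\epsilon^2\Delta^2}\Big\}.$$
If also $\Delta\le1/(16p)$, the bound holds on the subclass whose eigenvalues all lie in $[1/(2p),3/(2p)]$.

For instance, take $k=1$ and $\Delta=1/(160p)$, so that the eigengap is a constant fraction of $\lambda_1$. A small constant error then requires $n\ge c\,p^2s\log(ep/s)/\epsilon^2$. Thus sparsity does not make the regime $p\gg n$ accessible.

> **Algorithm 2** (Private sparse PCA)
>
> 1. Compute $\tilde S$ as in Algorithm 1.
> 2. Output a maximizer of $\langle\tilde S,\hat P\rangle$ over rank $k$ projectors with at most $s$ nonzero rows.

**Theorem 4.** For $k\le s\le p$ and $\Delta>0$, Algorithm 2 is non-interactive and $\epsilon$-LDP. Its risk on $\mathcal P(s,k,\Delta)$ is at most
$$C\min\Big\{k,\frac{s(k+\log(ep/s))}{n\epsilon^2\Delta^2}\Big\}.$$

In the range of Theorem 3, the two bounds match if $\Delta\le1/p$ or $k\ge\log(p/s)$. We do not know whether this rate can be attained in polynomial time.

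## 6 Proofs

### 6.1 Proof of Theorem 1

The first lemma passes between Gaussian and bounded data. Its integral formula is familiar from spatial sign covariances [Dürre et al., 2016].

**Lemma 1.** Let $Y\sim N(0,\operatorname{diag}\mu)$ with all $\mu_j>0$. Put $M=\sum_j\mu_j$, and let $b\in\{0,1\}$. Then $Y/\sqrt{b+\|Y\|^2}$ has a diagonal covariance $\operatorname{diag}\tilde\mu$, and for $i\ne j$,
$$\tilde\mu_i-\tilde\mu_j=c_{ij}(\mu_i-\mu_j)\quad\text{with}\quad c_{ij}\ge1/(b+3M).$$
If $b=1$ and $T\le1/4$, some $\mu$ with $\lambda_j\le\mu_j\le4\lambda_j$ has $\tilde\mu=\lambda$.

*Proof.* The covariance is diagonal by symmetry. Writing $1/u=\int_0^\infty e^{-tu}dt$ gives
$$\tilde\mu_i=\int_0^\infty\frac{\mu_ie^{-bt}}{1+2t\mu_i}\prod_l(1+2t\mu_l)^{-1/2}\,dt.$$
Subtracting and using $1+u\le e^u$ gives $c_{ij}\ge\int_0^\infty e^{-t(b+2\mu_i+2\mu_j+M)}dt\ge1/(b+3M)$.

For $b=1$, write $Y_j=\sqrt{\mu_j}g_j$ and $\tilde\mu_j=\mu_jw_j(\mu)$, where $w_j=\mathbb E[g_j^2/(1+\|Y\|^2)]$. Jensen's inequality under the probability weight $g_j^2$ gives $1/(1+3M)\le w_j\le1$. On the box $\prod_j[\lambda_j,4\lambda_j]$ we have $M\le1$. Hence $\mu\mapsto(\lambda_j/w_j(\mu))_j$ maps the box continuously into itself, and Brouwer's theorem gives a fixed point. ∎

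Let $U$ be Haar distributed on the orthogonal group. For $i\ne j$, let $\partial_{ij}$ denote the derivative at $t=0$ along $U\exp(t(e_ie_j^\top-e_je_i^\top))$.

**Lemma 2.** Let $p\ge10$ and $Y\sim N(0,\Lambda)$. For measurable $f$ with $|f|\le1$, put $F(U)=\mathbb E_Yf(UY)$. Then
$$\mathbb E_U(\partial_{ij}F)^2\le\frac{C(\lambda_i-\lambda_j)^2}{\rho^5T^2}.$$

*Proof. Step 1: Legendre polynomials.* Let $L_{\ell,d}$ be the Legendre polynomial of degree $\ell$ in dimension $d$, with $L_{\ell,d}(1)=1$. We use the following standard facts [Atkinson and Han, 2012, Chapter 2]. On $[-1,1]$ we have $|L_{\ell,d}|\le1$, and
$$L'_{\ell,d}=\frac{\ell(\ell+d-2)}{d-1}L_{\ell-1,d+2},\qquad L_{\ell,d}(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^\ell,$$
where $\zeta$ has density proportional to $(1-\zeta^2)^{(d-4)/2}$ on $[-1,1]$.

The prefactor in the first formula is at most $\ell^2$. Apply that formula twice, and then the second with $d=p+4$. For $\ell\ge2$ this gives
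$$|L''_{\ell,p}(t)|\le\ell^4\,\mathbb E(1-w)^{(\ell-2)/2},\qquad w=(1-t^2)(1-\zeta^2).$$
Now $\ell^4(1-w)^{(\ell-2)/2}\le Cw^{-4}$, and $\mathbb E(1-\zeta^2)^{-4}\le C$ for $p\ge10$. Therefore
$$\sup_\ell|L''_{\ell,p}(t)|\le C(1-t^2)^{-4}.\tag{3}$$

*Step 2: averaging over $U$.* Let $f_{r,\ell}$ be the degree $\ell$ spherical harmonic component of $u\mapsto f(ru)$, in $L^2$ of the uniform probability measure on the sphere. For unit vectors $u,u'$, Schur orthogonality gives
$$K(ru,r'u'):=\mathbb E_U\,f(rUu)f(r'Uu')=\sum_\ell\langle f_{r,\ell},f_{r',\ell}\rangle\,L_{\ell,p}(\langle u,u'\rangle).\tag{4}$$
The identity extends from finite harmonic sums to $L^2$ because $Uu$ and $Uu'$ are uniform. By Cauchy–Schwarz and Parseval, the coefficients have absolute sum at most 1.

Write $Y=\Lambda^{1/2}g$. Differentiating the Gaussian density gives
$$\partial_{ij}F=-\frac{\lambda_i-\lambda_j}{\sqrt{\lambda_i\lambda_j}}\,\mathbb E_Y[g_ig_jf(UY)].$$
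With an independent copy $Y'=\Lambda^{1/2}g'$, we get
$$\mathbb E_U(\partial_{ij}F)^2=\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}\,\mathbb E[g_ig_jg_i'g_j'K(Y,Y')].\tag{5}$$

*Step 3: sign changes.* Let $t$ be the cosine of the angle between $Y$ and $Y'$. Write $t=t_0+t_i+t_j$, where $t_l=Y_lY_l'/(\|Y\|\|Y'\|)$ for $l=i,j$.

Replace $(g_i,g_j)$ by $(ag_i,bg_j)$ with $a,b=\pm1$. This preserves the law and both norms, so it preserves the coefficients in (4). It changes $t$ to $t_{ab}=t_0+at_i+bt_j$. Moreover,
$$\sum_{a,b=\pm1}ab\,L_{\ell,p}(t_{ab})=t_it_j\int_{-1}^1\!\int_{-1}^1L''_{\ell,p}(t_0+at_i+bt_j)\,da\,db.$$
The argument of $L''_{\ell,p}$ is largest in absolute value at a corner of the square. By (3), the sum is therefore at most $C|t_it_j|\sum_{a,b}(1-t_{ab}^2)^{-4}$ in absolute value.

Average (5) over the four sign changes, apply this bound, and undo the sign changes. The result is
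$$\mathbb E_U(\partial_{ij}F)^2\le C(\lambda_i-\lambda_j)^2\,\mathbb E\Big[\frac{g_i^2g_j^2}{\|Y\|^2}\cdot\frac{g_i'^2g_j'^2\|Y'\|^6}{\|\Pi Y'\|^8}\Big].\tag{6}$$
Here $\Pi$ projects onto $Y^\perp$, and we used $1-t^2=\|\Pi Y'\|^2/\|Y'\|^2$.

*Step 4: negative moments.* Let $V$ be a centered Gaussian vector with covariance eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and put $S=\sum_{l\ge9}\mu_l$. In each residue class of indices modulo 9, the $\mu_l$ sum to at least $S/9$. Hence $\prod_l(1+2u\mu_l)\ge(1+2uS/9)^9$ for $u\ge0$. For $q=4.4$,
$$\mathbb E\|V\|^{-2q}=\frac1{\Gamma(q)}\int_0^\infty u^{q-1}\prod_l(1+2u\mu_l)^{-1/2}du\le CS^{-q}.$$
We have $S\ge\rho T$ for $V=Y$. By interlacing, the same holds for $V=\Pi Y'$ given $Y$.

Apply Hölder's inequality with exponents $11$ and $11/10$. The second factor in (6) then has conditional mean at most $CT^3/(\rho T)^4$. Likewise, the first factor has mean at most $C/(\rho T)$. ∎

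*Proof of Theorem 1.* We may assume $p\ge10$, since otherwise $\rho=0$. Draw $U$ from Haar measure and the data from $N(0,U\Lambda U^\top)$. By (2), the transcript has a positive density $m_U(z)$ that is smooth in $U$, with bounded first derivatives.

Let $J_{ij}=\mathbb E(\partial_{ij}\log m_U(Z))^2$. Given $U$, the messages are independent, so their Fisher informations add. Applying Lemma 2 to each $f_z/(2\epsilon)$ gives
$$J_{ij}\le\frac{Cn\epsilon^2(\lambda_i-\lambda_j)^2}{\rho^5T^2}.\tag{7}$$

Put $M=U^\top\hat PU$. The Bayes risk $\mathcal R$ satisfies
$$\mathcal R=\sum_{i\le k}(1-\mathbb EM_{ii})=\sum_{j>k}\mathbb EM_{jj}\ge\sum_{i\le k<j}\mathbb EM_{ij}^2.$$
Since $\partial_{ij}M_{ij}=M_{ii}-M_{jj}$, invariance of Haar measure gives
$$\mathbb E(M_{ii}-M_{jj})=-\mathbb E[M_{ij}\,\partial_{ij}\log m_U(Z)]\le(J_{ij}\,\mathbb EM_{ij}^2)^{1/2}.$$

Call $i\le k$ bad if $\mathbb EM_{ii}\le3/4$, and call $j>k$ bad if $\mathbb EM_{jj}\ge1/4$. There are at most $8\mathcal R$ bad indices. If neither $i$ nor $j$ is bad, then $1/J_{ij}\le4\,\mathbb EM_{ij}^2$. By (7),
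$$12\mathcal R\ge\#\{\text{bad indices}\}+\sum_{\substack{i\le k<j\\ \text{neither bad}}}\frac{c\rho^5T^2}{n\epsilon^2(\lambda_i-\lambda_j)^2}.$$
For a given number of bad indices on each side, the right side is smallest when they are the indices nearest to $k$. This proves the bound for $\mathcal G(\lambda)$.

For $\mathcal P(\lambda)$, take $\mu$ from Lemma 1, let $Y\sim N(0,\operatorname{diag}\mu)$, and set $X=UY/\sqrt{1+\|Y\|^2}$. Then $X$ lies in the unit ball and has covariance $U\Lambda U^\top$. It is sub-Gaussian, because $|\langle X,v\rangle|$ is at most the absolute value of a centered Gaussian of variance at most $4v^\top\Sigma v$.

Composing the channels with $y\mapsto y/\sqrt{1+\|y\|^2}$ turns a protocol for $\mathcal P(\lambda)$ into one for $\mathcal G(\mu)$ with the same target. By Lemma 1, $\mu$ is ordered like $\lambda$, and $\mu_i-\mu_j\le4(\lambda_i-\lambda_j)$ for $i<j$. Its trace is at least $T$, and its tail fraction is at least $\rho/4$. The Gaussian bound now gives the claim. ∎

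### 6.2 Proof of Theorem 2

A GOE matrix $W$ is symmetric, with independent centered Gaussian entries of variance 1 above the diagonal and 2 on it.

**Lemma 3.** The messages of Algorithm 1 are $\epsilon$-LDP. Moreover,
$$\tilde S=\Sigma+\tau W+R,\qquad\tau=\frac{3\sqrt\pi}{2\epsilon\sqrt n},\qquad\mathbb E\|R\|_F^2\le2\tau^2,$$
where $W$ is GOE and $R$ may depend on $W$.

*Proof.* Relative to the law of $N_l$, the message has density $1+\frac\epsilon3\|X_l\|^2\operatorname{sign}\langle z,M_l\rangle$. Privacy follows from $(1+\epsilon/3)/(1-\epsilon/3)\le e^\epsilon$.

Put $\gamma=\frac\epsilon3\sqrt{2/\pi}$. Then $\sum_lN_l/(n\gamma)=\tau W$. The matrices $Z_l-N_l$ are i.i.d. with mean $\gamma\Sigma$. Their mean squared Frobenius norm is at most $\frac13\mathbb E(|g_l|-g_l)^2=\frac23$. So $\mathbb E\|R\|_F^2\le2/(3n\gamma^2)\le2\tau^2$. ∎

Rotate and rescale so that $\Sigma=\Lambda$ and $\tau=1$. Put $H=\Lambda+W$, and let $P_m$ project onto the first $m$ coordinates. For $\operatorname{Im}z>0$ and real $t$, define
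$$\omega(z)=z+\mathbb E\operatorname{tr}(H-z)^{-1},\qquad\varphi(t)=\frac12+\frac1\pi\Big(\arctan t+\frac t{1+t^2}\Big).$$
Since $\varphi'(t)=2/(\pi(1+t^2)^2)$, the function $\varphi$ increases from 0 to 1. For $t\ge0$ it satisfies $\varphi(-t)=1-\varphi(t)\le1/(1+t^2)$.

**Lemma 4.** Let $x\in\mathbb R$, $\eta\ge2$ and $\mu=\operatorname{Re}\omega(x+\mathrm i\eta)$. Suppose that $\lambda_m\ge\mu\ge\lambda_{m+1}$ and
$$\kappa:=\sum_j\frac1{(\lambda_j-\mu)^2+\eta^2}\le\frac1{10}.$$
Then $|\omega'(x+\mathrm i\eta)|\le5/4$, and
$$\mathbb E\Big\|\varphi\Big(\frac{H-x}\eta\Big)-P_m\Big\|_F^2\le C\eta^2\kappa+C\sum_{i\le m<j}\frac1{(\lambda_i-\lambda_j)^2+\eta^2}.\tag{8}$$

*Proof. Step 1: the resolvent equation.* For $z=x+\mathrm iy$ with $y\ge\eta$, put
$$G=(H-z)^{-1},\qquad h_j=\mathbb EG_{jj},\qquad q_j=\mathbb E(GG^*)_{jj}=\frac{\operatorname{Im}h_j}y,\qquad q=\sum_jq_j.$$
Then $\operatorname{Im}\omega=y(1+q)$ and $|\omega'-1|\le q$. Also, $q$ decreases in $y$.

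Gaussian integration by parts in the identity $\mathbb E((H-z)G)_{jj}=1$ gives
$$(\lambda_j-\omega)h_j=1+r_j,\qquad r_j=\mathbb E(G^2)_{jj}+\mathbb E\big[(G_{jj}-h_j)(\operatorname{tr}G-\mathbb E\operatorname{tr}G)\big].$$
The Gaussian Poincaré inequality and $\|G\|\le1/y$ give $\operatorname{Var}(\operatorname{tr}G)\le2q/y^2$ and $\operatorname{Var}(G_{jj})\le2q_j/y^2$. Hence $|r_j|\le q_j+2\sqrt{qq_j}/y^2$.

Let $D_j=|\lambda_j-\omega|$, so that $D_j\ge y\ge2$. Taking imaginary parts in $h_j=(1+r_j)/(\lambda_j-\omega)$ gives
$$q_j\le\frac{1+q}{D_j^2}+\frac{q_j}{y^2}+\frac{2\sqrt{qq_j}}{y^3D_j}\le\frac{1+q}{D_j^2}+\frac{q_j}4+\frac18\Big(q_j+\frac q{D_j^2}\Big).$$
Thus $q_j\le2(1+q)/D_j^2$.

At $y=\eta$, summing over $j$ gives $q\le2(1+q)\kappa$, so $q\le1/4$. By monotonicity, $q\le1/4$ for all $y\ge\eta$. This proves the bound on $\omega'$. It also gives $|\operatorname{Re}\omega-\mu|\le y/4$ and $|\operatorname{Im}\omega-y|\le y/4$. Hence $D_j\ge d_j/2$, where $d_j=|\lambda_j-\mu-\mathrm iy|$.

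It follows that
$$\mathcal E(y):=\sum_j\Big|h_j-\frac1{\lambda_j-\omega}\Big|\le C\sum_j\big(d_j^{-3}+y^{-2}d_j^{-2}\big).$$
Since $\int_\eta^\infty d_j^{-3}dy\le1/((\lambda_j-\mu)^2+\eta^2)$, we obtain
$$\eta\,\mathcal E(\eta)+\int_\eta^\infty\mathcal E(y)\,dy\le C\kappa,\qquad y\,\mathcal E(y)\to0\ \text{ as }y\to\infty.\tag{9}$$

*Step 2: a differential identity.* For $w$ in the upper half plane and real $t$, put $\Phi_t(w)=\varphi((t-\operatorname{Re}w)/\operatorname{Im}w)$. Then $\pi\Phi_t(w)=\arg(w-t)+\operatorname{Im}w\,\operatorname{Re}\frac1{t-w}$. Differentiating,
$$\pi\,d\Phi_t=\operatorname{Im}w\;d\operatorname{Re}\tfrac1{t-w}-\operatorname{Im}\tfrac1{t-w}\;d\operatorname{Re}w.\tag{10}$$
Define
$$u(y)=\sum_{j>m}\mathbb E\,\varphi\Big(\frac{H-x}y\Big)_{jj},\qquad u_0(y)=\sum_{j>m}\Phi_{\lambda_j}(\omega(x+\mathrm iy)).$$
Both tend to $(p-m)/2$ as $y\to\infty$. The tail bound on $\varphi$ gives $u_0(\eta)\le C\eta^2\kappa$.

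Put $A=\sum_{i\le m}(\lambda_i-\omega)^{-1}$ and $B=\sum_{j>m}(\lambda_j-\omega)^{-1}$. Then $\omega=z+A+B+e$ and $\sum_{j>m}h_j=B+e_B$, where $|e|,|e_B|\le\mathcal E$. By (10) and the spectral theorem,
$$\pi\,du=y\,d\operatorname{Re}(B+e_B),\qquad\pi\,du_0=\operatorname{Im}\omega\;d\operatorname{Re}B-\operatorname{Im}B\;d\operatorname{Re}\omega.$$
In the difference, the terms quadratic in $B$ cancel:
$$\begin{aligned}\pi\,d(u_0-u)={}&\big[\operatorname{Im}A\;d\operatorname{Re}B-\operatorname{Im}B\;d\operatorname{Re}A\big]\\&+\big[\operatorname{Im}e\;d\operatorname{Re}B-\operatorname{Im}B\;d\operatorname{Re}e-y\,d\operatorname{Re}e_B\big].\end{aligned}\tag{11}$$

*Step 3: integration.* The integral of (11) over $y\in[\eta,\infty)$ is $\pi(u(\eta)-u_0(\eta))$.

Step 1 gives $|dB/dy|\le1$ and $\operatorname{Im}B\le y$. In the second bracket, integrate the last two terms by parts. By (9), that bracket contributes at most $C\kappa$.

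The first bracket equals $\operatorname{Im}(A\,dB)-d(\operatorname{Re}A\operatorname{Im}B)$. As a form in the variable $\omega$, it is exact on the upper half plane, and its coefficients are $O(|\omega|^{-3})$. We may therefore integrate it along $\omega=\mu+\mathrm iv$, for $v\ge\operatorname{Im}\omega(x+\mathrm i\eta)\ge\eta$.

Put $\alpha=\lambda_i-\mu\ge0$ and $\beta=\mu-\lambda_j\ge0$. The pair $i\le m<j$ contributes at most
$$\int_\eta^\infty\frac{2v^2}{(\alpha^2+v^2)(\beta^2+v^2)}\Big(\frac\alpha{\alpha^2+v^2}+\frac\beta{\beta^2+v^2}\Big)dv\le\frac{2\pi}{\max(\alpha,\beta)^2+\eta^2}.$$
Since $\alpha+\beta=\lambda_i-\lambda_j$, the quantity $u(\eta)$ is bounded by the right side of (8).

Let $F=\varphi((H-x)/\eta)$. We have just bounded $\mathbb E\operatorname{tr}((I-P_m)F)$. The same argument for $-H$ and $-x$ bounds $\mathbb E\operatorname{tr}(P_m(I-F))$. Since $0\preceq F\preceq I$, the sum of these two traces is at least $\|F-P_m\|_F^2$. ∎

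*Proof of Theorem 2.* Privacy is part of Lemma 3. Keep the normalization above and write $\Psi=\Psi_\lambda(1)$.

Let $F:\mathbb R\to\mathbb R$ be nondecreasing and $L$-Lipschitz. Then $\hat P$ is a nearest rank $k$ projector to $F(\tilde S)$. Also, $F$ is $L$-Lipschitz on symmetric matrices in the Frobenius norm. Therefore
$$\mathbb E\|\hat P-P_k\|_F^2\le4\,\mathbb E\|F(\tilde S)-P_k\|_F^2\le8\,\mathbb E\|F(H)-P_k\|_F^2+16L^2.\tag{12}$$
For fixed $\eta$, the map $x\mapsto\operatorname{Re}\omega(x+\mathrm i\eta)$ is continuous and differs from $x$ by a bounded amount. In particular, it is onto $\mathbb R$.

*Case 1: $\Psi\le1/180$.* The minimum in (1) is attained at $a=b=k$. Let $\Delta=\lambda_k-\lambda_{k+1}$ and $\eta=2$. For $\mu$ in the middle third of $[\lambda_{k+1},\lambda_k]$,
$$\kappa\le9\sum_{j>k}(\lambda_k-\lambda_j)^{-2}+9\sum_{i\le k}(\lambda_i-\lambda_{k+1})^{-2}\le18\Psi\le\tfrac1{10}.$$
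Choose an interval $I$ that $x\mapsto\operatorname{Re}\omega(x+2\mathrm i)$ maps onto this middle third. The derivative bound of Lemma 4 gives $|I|\ge\Delta/4$.

Let $F(t)$ be the average of $\varphi((t-x)/2)$ over $x\in I$. Then $L\le4/\Delta$, so $L^2\le16\Psi$. By convexity and (8), $\mathbb E\|F(H)-P_k\|_F^2\le C\Psi$. Now apply (12).

*Case 2: $\Psi>1/180$.* Let $(a,b)$ attain the minimum in (1). Put $h=\lceil160\Psi\rceil$, so that $b-a\le h\le340\Psi$. If $a\le h$ or $p-b\le h$, the loss is always at most $\min\{k,p-k\}\le2h$, and we are done.

Otherwise, set
$$a'=a-h,\qquad b'=b+h,\qquad\mu=\tfrac12(\lambda_{a'}+\lambda_{b'+1}),\qquad\eta^2=60h.$$
For $j>b'$ and each of the $h$ indices $i\in(a',a]$, we have $\mu-\lambda_j\ge(\lambda_i-\lambda_j)/2$. So the indices $j>b'$ contribute at most $4\Psi/h\le1/40$ to $\kappa$. By symmetry, so do the indices up to $a'$. The remaining indices number at most $3h$ and contribute at most $1/20$. Hence $\kappa\le1/10$.

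Choose $x$ with $\operatorname{Re}\omega(x+\mathrm i\eta)=\mu$, and choose $m\in[a',b']$ with $\lambda_m\ge\mu\ge\lambda_{m+1}$. In (8), the pairs with $i\le a'$ and $j>b'$ contribute at most $\Psi$. Every other pair has an index in $(a',b']$, and the pairs containing a given such index contribute at most $\kappa$. So the right side of (8) is at most $Ch$.

Finally, $\|P_m-P_k\|_F^2\le3h$. Applying (12) with $F(t)=\varphi((t-x)/\eta)$ and $L\le1$ proves (a).

For (b), use Lemma 1 with $b=0$. The vector $X/\|X\|$ has the same principal subspace as $X$, and its eigenvalue differences are at least $(\lambda_i-\lambda_j)/(3T)$ for $i<j$. Part (a) gives the result. ∎

### 6.3 Proof of Theorem 3

Suppose first that $\Delta\le1/(16p)$. We hide $2k$ "anchor" coordinates at random positions. The anchors may be revealed to the estimator, but the channels are fixed before they are drawn.

*Step 1: the prior.* Put
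$$\theta=4p\Delta\le\tfrac14,\qquad r=\lfloor s/3\rfloor\ge k,\qquad N_A=\lfloor p/(3k)\rfloor,\qquad N_B=\lfloor p/(3r)\rfloor.$$
For a small absolute constant $c_0$, define $L$ and $\beta>0$ by
$$L=c_0\min\Big\{k,\frac{r(k+\log N_B)}{n\epsilon^2\Delta^2}\Big\},\qquad\beta^2kr=\theta L.$$
It suffices to prove a lower bound $cL$.

In $[p]$, fix disjoint blocks: $2k$ anchor blocks of size $N_A$, and $r$ signal blocks of size $N_B$. Give each label $l\in[k]$ to two anchor blocks. Build a $p\times k$ matrix $\Gamma$ by choosing one uniformly random active row in each block, independently across blocks.

- In an anchor block with label $l$, the active row is $\pm\sqrt\theta\,e_l$, with a uniform sign.
- In a signal block, the active row is uniform on $\{\pm\beta\}^k$.

All other rows are zero. Write $\Gamma=A+B$ for the anchor and signal parts. Then $\|B\|_F^2=\theta L$, and $\Gamma$ has at most $s$ nonzero rows.

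Given $\Gamma$, generate each record as follows. Draw $\xi\sim N(0,I_k)$. Draw conditionally independent signs $x_j$ with means $\sin\langle\Gamma_j,\xi\rangle$, and set $X=x/\sqrt p$. Then $X$ is centered and $\|X\|=1$. We will use the identity
$$\mathbb E\,\sin\langle u,\xi\rangle\sin\langle v,\xi\rangle=e^{-(\|u\|^2+\|v\|^2)/2}\sinh\langle u,v\rangle.\tag{13}$$
Its right side has absolute value at most $|\langle u,v\rangle|$.

*Step 2: the information bound.* Let $\mathbb E_\Gamma$ denote expectation over a record, and let $\mathbb E_A$ be the same with $B=0$. For $S\subseteq[p]$, put $c_S=(\mathbb E_\Gamma-\mathbb E_A)\prod_{j\in S}x_j$.

Changing the sign of row $j$ preserves the prior. It negates $c_S$ if $j\in S$ and fixes $c_S$ otherwise. So the $c_S$ are orthogonal under the prior. For any function $f$ on the cube, Parseval's identity gives
$$\mathbb E(\mathbb E_\Gamma f-\mathbb E_Af)^2\le\|f\|_\infty^2\max_S\mathbb Ec_S^2.\tag{14}$$

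The coefficient $c_S$ vanishes unless $S$ meets a signal block and all its coordinates are active. So we may assume that $S$ meets a signal block and that its elements lie in distinct blocks. Then $c_S=\mathbb E_\xi\prod_{j\in S}\sin\langle\Gamma_j,\xi\rangle$.

Suppose that $S$ has exactly one signal coordinate. Unless some anchor label $l$ occurs exactly once in $S$, the product is odd in $\xi$ and $c_S=0$. If such an $l$ exists, symmetrizing in $\xi_l$ gives
$$|c_S|\le\mathbb E|\sin(\sqrt\theta\,\xi_l)\sin(\beta\xi_l)|\le\sqrt\theta\,\beta.$$
All coordinates of $S$ are active with probability at most $1/(N_AN_B)$. Thus $\mathbb Ec_S^2\le\theta\beta^2/(N_AN_B)$.

Suppose instead that $S$ has at least two signal coordinates. Let $\xi'$ be an independent copy of $\xi$, and put $\psi_j=\mathbb E[\sin\langle\Gamma_j,\xi\rangle\sin\langle\Gamma_j,\xi'\rangle\mid\xi,\xi']$. Independence of the blocks gives $\mathbb Ec_S^2=\mathbb E\prod_{j\in S}\psi_j$. We have $|\psi_j|\le1$, and all signal coordinates share one function $\psi$. For independent uniform $\varsigma,\varsigma'\in\{\pm1\}^k$, (13) gives
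$$\mathbb Ec_S^2\le\mathbb E\psi^2\le N_B^{-2}\beta^4\,\mathbb E\langle\varsigma,\varsigma'\rangle^2=\beta^4k/N_B^2.$$

Since $N_A\ge p/(6k)$, $N_B\ge p/(6r)$ and $\beta^2r\le\theta$, both cases give
$$\mathbb Ec_S^2\le36\,\theta\beta^2kr/p^2=576\,\Delta^2L.$$
The conditional mutual information $I(B;Z\mid A)$ is at most the mean KL divergence from the transcript law with $B=0$. Bound each user's divergence by $\chi^2$, and apply (2) and (14). This gives
$$I(B;Z\mid A)\le Cn\epsilon^2\Delta^2L\le Cc_0\,r(k+\log N_B).\tag{15}$$

*Step 3: $B$ cannot be estimated.* Let $B^{(b)}$ be the $b$-th signal block. Put $m_b=\mathbb E[B^{(b)}\mid Z,A]$ and $I_b=I(B^{(b)};Z\mid A)$. The blocks are independent of each other and of $A$, so $\sum_bI_b\le I(B;Z\mid A)$.

Suppose that $\mathbb E\|m_b\|_F^2\ge\beta^2k/2$. We derive two lower bounds on $I_b$.

- The prior satisfies $\mathbb Ee^{\langle D,B^{(b)}\rangle}\le e^{\beta^2\|D\|_F^2/2}$ for every matrix $D$. The Donsker–Varadhan inequality gives $I_b\ge\mathbb E\|m_b\|_F^2/(2\beta^2)\ge k/4$.
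- Let $\pi_j$ be the posterior probability that row $j$ of the block is active. Then $\|m_b\|_F^2\le\beta^2k\max_j\pi_j$, so the active row can be guessed with probability at least $1/2$. Fano's inequality gives $I_b\ge\frac12\log N_B-\log2$.

Together these give $I_b\ge(k+\log N_B)/12$. By (15), for small $c_0$ this happens for at most half of the blocks. Every other block has minimum mean squared error at least $\beta^2k/2$. Hence every estimator $\hat B(Z,A)$ satisfies
$$\mathbb E\|\hat B-B\|_F^2\ge\theta L/4.\tag{16}$$

*Step 4: membership in the class.* Since $k\le r$, an $r\times k$ matrix of random signs has norm at most $C_1\sqrt r$ with probability at least $0.99$, for an absolute constant $C_1$. Call this event $\mathcal H$. On $\mathcal H$,
$$\|B\|\le\delta\sqrt\theta,\qquad\delta:=C_1\sqrt{L/k}\le C_1\sqrt{c_0}.$$
Take $c_0$ small enough that $\delta\le1/16$.

By (13), $p\Sigma=I+H_0+E$, where $H_0$ holds the off-diagonal entries between anchors. Put $\gamma=e^{-\theta}\sinh\theta\in[\theta/2,\theta]$. The nonzero eigenvalues of $H_0$ are $\pm\gamma$, each with multiplicity $k$. Its top eigenvectors are the columns of $V_0=A/\sqrt{2\theta}$. Further,
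$$E=\chi(AB^\top+BA^\top)+E_B,\qquad\chi=e^{-(\theta+\beta^2k)/2}\,\frac{\sinh(\sqrt\theta\beta)}{\sqrt\theta\beta}\in[\tfrac12,1].$$
Here $E_B$ is the off-diagonal part of the covariance of $\sin(B\xi)$, with the sine taken entrywise.

By the Poincaré inequality, that covariance lies between $0$ and $\|B\|^2I$. So $\|E_B\|\le\|B\|^2$, and $\|E\|\le2\delta\theta$ on $\mathcal H$. By Weyl's inequality, the eigenvalues of $p\Sigma$ lie in $[1/2,3/2]$, and its $k$-th gap is at least $\theta/4=p\Delta$. The matrix $H_0+E$ vanishes outside the active rows, and its top $k$ eigenvalues are positive. So $P$ has at most $s$ nonzero rows.

On $\mathcal H$ we also have $\|\Gamma\|\le1$. Hoeffding's lemma given $\xi$, followed by Gaussian concentration, gives
$$\mathbb E_\Gamma e^{\langle v,x\rangle}\le e^{\|v\|^2}\le e^{2v^\top(p\Sigma)v}.$$
Thus every marginal has variance proxy at most four times its variance, which implies the sub-Gaussian condition. So on $\mathcal H$ the law belongs to the stated subclass.

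*Step 5: from $\hat P$ to $\hat B$.* Let $P_0=V_0V_0^\top$, and let $\Pi$ project onto the coordinates of the signal blocks. Then
$$\Pi H_0=\Pi P_0=0,\qquad\Pi EV_0=\chi\sqrt{2\theta}\,B.$$
The projector $P$ commutes with $H_0+E$. Multiplying this relation by $\Pi$ on the left and $V_0$ on the right gives
$$\gamma\,\Pi PV_0=\chi\sqrt{2\theta}\,B+\Pi E(P-P_0)V_0-\Pi(P-P_0)EV_0.$$
On $\mathcal H$, the Davis–Kahan theorem gives $\|P-P_0\|_F\le C\delta\sqrt k\le C\sqrt L$.

Let $\hat B$ be the projection of $\gamma\,\Pi\hat PV_0/(\chi\sqrt{2\theta})$ onto the Frobenius ball of radius $\sqrt{\theta L}$. On $\mathcal H$,
$$\|\hat B-B\|_F^2\le C\theta\|\hat P-P\|_F^2+C\delta^2\theta L.$$
Off $\mathcal H$, the left side is at most $4\theta L$. So (16) gives
$$L/4\le0.04L+C\delta^2L+C\,\mathbb E\big[\|\hat P-P\|_F^2\mathbf 1_{\mathcal H}\big].$$
For small $c_0$, the last expectation is at least $cL$. This proves the theorem for $\Delta\le1/(16p)$.

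*Step 6: larger gaps.* A lower bound in a smaller dimension transfers to $\mathbb R^p$ by padding the records with zeros. Indeed, replacing $\hat P$ by the nearest rank $k$ projector on the smaller coordinate space at most doubles its distance to $P$.

If $1/(16p)<\Delta\le1/(16s)$, use the construction above in dimension $p'=\lfloor1/(16\Delta)\rfloor$. Since $p'\ge\max\{s,p_\Delta/32\}$, this gives the stated bound.

If $\Delta>1/(16s)$, then $s>10$ and $p_\Delta\le16s$. Apply Theorem 1 in dimension $s$, with $\lambda_j=1/(8s)+\Delta\mathbf 1\{j\le k\}$. Here $T\in[1/8,1/4]$ and $\rho\ge1/11$. Remark 1 gives the lower bound $c\min\{k,ks/(n\epsilon^2\Delta^2)\}$, as required. ∎

### 6.4 Proof of Theorem 4

Privacy follows from Lemma 3, and the loss never exceeds $k$. Put $D=\hat P-P$. The eigengap and the definition of $\hat P$ give
$$\tfrac\Delta2\|D\|_F^2\le\langle\Sigma,-D\rangle\le\langle\tilde S-\Sigma,D\rangle=\tau\langle W,D\rangle+\langle R,D\rangle.$$

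The matrix $D$ has rank at most $2k$. It is supported on $S\times S$, where $S$ is a union of two sets of size $s$. There are at most $(ep/s)^{2s}$ such sets $S$.

Let $\zeta_S$ be the supremum of $\langle W,D'\rangle$ over symmetric $D'$ with unit Frobenius norm, rank at most $2k$, and support in $S\times S$. Then
$$\mathbb E\zeta_S\le\sqrt{2k}\,\mathbb E\|W_{S\times S}\|\le C\sqrt{ks}.$$
Each $\zeta_S$ is a $\sqrt2$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and a union bound give $\mathbb E\max_S\zeta_S^2\le Cs(k+\log(ep/s))$.

Finally, $\|D\|_F\le2(\tau\max_S\zeta_S+\|R\|_F)/\Delta$. Squaring, taking expectations and using Lemma 3 completes the proof. ∎
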